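# Effort, Entropy, and Easing Off: Procrastination in the Face of Success

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student does not know whether effort matters for success or, if it does, how much is needed. Any failure may be bad luck. We extend the model of Deimen and Wirtz to a continuum of effort levels with linear cost and determine the student's perseverance and procrastination as her discount factor $\delta$ tends to one. Perseverance is asymptotically the same as with two effort levels. Procrastination, the number of periods in which she works too little, exceeds perseverance by the entropy of the required effort at resolution $1-\delta$. The error is of lower order for every distribution of the requirement. It is bounded under a regularity condition that covers all finite and uniform examples. A uniform continuum of requirements doubles procrastination. Moreover, once two positive requirements are possible, all but a vanishing share of procrastination comes after the first success. With a single one, none does.

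JEL: D83, D81, I21

Keywords: correlated bandit, optimal experimentation, perseverance, procrastination, entropy, noisy search.

## 1 Introduction

A student who works hard and passes has learned that her effort was sufficient. She has not learned that it was necessary. To find out, she must work less and risk failing. If she does fail, she still cannot be sure whether she worked too little or was unlucky.

Deimen and Wirtz (2020) analyze this inference problem with two effort levels. Their student may be able to succeed without effort, only with effort, or not at all. They derive her optimal policy and two tallies that summarize it. *Procrastination* counts the failures with low effort that precede her first attempt at hard work, and *perseverance* counts the failures with high effort that she accepts before quitting. Let $T=1/(1-\delta)$ be her effective horizon and $\varepsilon$ the probability of bad luck. As $\delta\to1$, their formulas show that both tallies equal
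$$\lambda:=\frac{\ln T}{\ln(1/\varepsilon)}$$
up to a bounded term. They also show that she never changes her effort after a success.

That student knows how much work is needed if work is needed at all. We ask what happens to the two tallies when she does not. We let her choose any effort in $[0,1]$ at linear cost, and give her an arbitrary prior $\mu$ over the requirement. Since she may now ease off after a success, we count every period of insufficient effort as procrastination. Our main result is that, as $\delta\to1$ with the other parameters fixed,
$$\text{perseverance}\approx\lambda,\qquad \text{procrastination}\approx\lambda+\mathcal H .$$
Here $\mathcal H$ is the entropy, in base $1/\varepsilon$, of the requirement rounded to precision about $1/T$. The error is $o(\lambda)$ for every $\mu$. It is bounded for regular $\mu$, including finite supports and densities bounded away from zero and infinity. With such a density, procrastination is asymptotically twice perseverance, and no prior gives a larger ratio.

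The timing of procrastination changes even more. As soon as $\mu$ is not a point mass, all but a vanishing share of it follows the first success. Thus one intermediate requirement reverses the order of events: the student first works hard to see whether she can succeed, and afterwards tests how little will do.

We do not derive the exact optimal policy for a fixed $\delta$. Instead, we construct a simple plan and prove a matching bound on the payoff of any plan. The bound is tight enough to determine the tallies of every plan whose lifetime payoff is within one success of the optimum.

The problem belongs to the literature on optimal experimentation that follows Rothschild (1974). Aghion, Bolton, Harris and Jullien (1991) study the search for a payoff discontinuity without noise. In a noiseless pricing version, Kleinberg and Leighton (2003) show that the optimal regret has order $\ln\ln T$. With noisy step-shaped demand and a known lower bound on the step sizes, Cesa-Bianchi, Cesari and Perchet (2019) obtain an instance-dependent bound of order $\ln T\ln\ln T$. Ledford and Regli (2026) consider feedback like ours with an unknown required team size. In our model we obtain the exact leading term for every prior, and a bounded remainder for regular ones.

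Our analysis also draws on noisy binary search, which goes back to Burnashev and Zigangirov (1974). Gretta and Price (2023) find the sharp number of queries under asymmetric noise when all queries count equally. For our student, a query just below the requirement is expensive and one just above it is almost free. The closest analogue is the capacity per unit cost of Verdú (1990), which suggests the rate $\ln(1/\varepsilon)$ per expensive query. The split into an entropy term and a confirmation term parallels Burnashev (1976). Our plan uses backtracking on a tree, as in Feige, Raghavan, Peleg and Upfal (1994). Our lower bound builds on the change of measure of Lai and Robbins (1985), which by itself accounts only for the term $\lambda$.

Section 2 presents the model and Section 3 an example. Section 4 contains the results and their implications for policy, and Section 5 concludes. The Appendix collects the proofs.

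## 2 Model

In each period $t=0,1,\dots$ the student chooses an effort $e_t\in[0,1]$ at cost $ce_t$ and observes a success, worth 1, or a failure, worth 0. Her discount factor is $\delta\in(0,1)$. There is a fixed, unknown *requirement* $\theta$. If $e_t\ge\theta$, she succeeds with probability $s:=1-\varepsilon\in(0,1)$, independently across periods. Otherwise she fails. We assume $0<c<s$.

There are three states. In state $\alpha$ no effort is needed, so $\theta=0$. In state $\beta$ no effort helps, so $\theta=\infty$. In state $\omega$ the requirement is drawn from a probability measure $\mu$ on $(0,1]$, and we choose units so that $1\in\operatorname{supp}\mu$. The prior probabilities $\boldsymbol p=(p_\alpha,p_\beta,p_\omega)$ are positive unless stated otherwise. If $\mu$ is the point mass at 1, intermediate efforts are dominated by zero and we recover the model of Deimen and Wirtz (2020).

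A *plan* assigns an effort to each finite history of outcomes. Its *loss* $R$ is the expected discounted payoff of a student who knows $\theta$, minus that of the plan. The loss in one period is
$$c(e-\theta)\ \text{ if }\theta\le e,\qquad s-c\theta+ce\ \text{ if }e<\theta\le1,\qquad ce\ \text{ if }\theta=\infty. \tag{1}$$
A plan is *nearly optimal* if its loss is within 1 of the infimum. Such plans always exist, and every optimal plan is one of them.

To define tallies, we interpret discounting as a random last period $\tau$. It is independent of everything else and satisfies $\Pr(\tau=t)=\delta^t/T$. We consider three quantities:

- *Procrastination* is $N:=\#\{t\le\tau:e_t<\theta\}$, evaluated in state $\omega$.
- *Perseverance* is $B:=\sum_{t\le\tau}f_t$, where $f_t$ is the effort prescribed after $t$ failures and no success.
- *Overwork* is $X:=E\sum_{t\le\tau}(e_t-\theta)^+$.

We write $E_\omega$ for expectation conditional on state $\omega$. Throughout, **$\log$ has base $1/\varepsilon$**, so that $\lambda=\log T$. The letter $C$ denotes constants that depend only on $\varepsilon$, $c$ and $\boldsymbol p$.

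**Discussion of the assumptions.** Bad luck is one-sided and equally likely at all sufficient effort levels, as in the two-level model. Counting up to $\tau$ keeps procrastination finite when an unlucky student quits. Perseverance is measured by total effort, which for efforts in $\{0,1\}$ is the number of failures with high effort. For the point mass, Proposition 2 below gives $\lambda+O(1)$ for both tallies. This agrees with equations (10) and (11) of Deimen and Wirtz (2020).

## 3 Illustrative example

Let $\mu_n$ be uniform on $\{1/n,\dots,1\}$, and let $\mu_\infty$ be uniform on $(0,1]$. Suppose that the prior is $\mu_n$ and the student has just succeeded with full effort.

Consider a staircase rule. She tries one step less, up to $k$ times. If she succeeds, she repeats the procedure from there. If she fails $k$ times, she returns to her last successful effort for good.

In state $\omega$ this rule produces at most $k$ periods of insufficient effort, however large $n$ is. In state $\alpha$, however, she must pass $n$ tests, and bad luck can stop her at each. She gets stuck with probability $1-(1-\varepsilon^k)^n$, which is about $n\varepsilon^k$ when small. Getting stuck costs an amount of order $T$. To keep the expected cost bounded, she needs
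$$k\approx\log(nT)=\lambda+\log n .$$
A finer ladder gives more opportunities to be misled, so she demands more evidence at each step. Steps smaller than $1/T$ are not worth resolving, which suggests a ceiling of $2\lambda$.

The staircase is too slow when $n$ is large, and the calculation says nothing about other plans. The next section addresses both points.

## 4 The patient student

Let $D:=\lceil\log_2T\rceil$. Divide $(0,1]$ into *cells* $((j-1)2^{-D},j2^{-D}]$, and let $I(\theta)$ be the cell containing $\theta$. Define
$$m(\theta):=\lambda+\log\frac1{\mu(I(\theta))},\qquad \mathcal H:=E_\mu\log\frac1{\mu(I(\theta))}.$$
There are fewer than $2T$ cells, so $0\le\mathcal H\le\lambda+\log2$.

Let $\Theta:=\{0\}\cup\operatorname{supp}\mu$ and $\theta^-:=\sup(\Theta\cap[0,\theta))$. The number
$$\ell(\theta):=s-c(\theta-\theta^-)$$
is the loss from testing the next lower requirement.

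Our error terms depend on how much weight the prior gives to the alternatives that the student must rule out. Put $G(x,\theta):=\int_{[x,\theta)}(\theta-y)\,\mu(dy)$ and $\langle z\rangle:=\min\{\log(1/z),\lambda\}$, and define
$$K_T:=1+E_\mu\Big[\langle\theta\rangle+\int_0^{\theta^-}\langle G(x,\theta)\rangle\,dx\Big]+\int_0^1\langle\mu[x,1]\rangle\,dx .$$
We call $\mu$ *regular* if $K_T$ is bounded in $T$.

**Lemma 1** *For every $\mu$, $K_T=o(\lambda)$ as $T\to\infty$. Every $\mu$ with finite support, or with a density on $(0,1]$ bounded away from zero and infinity, is regular. For $\mu_n$, we have $K_T\le C$ uniformly in $T$ and $1\le n\le\infty$.*

### 4.1 A plan with asymptotically minimal loss

A *node* of depth $d\in\{0,\dots,D\}$ is a dyadic interval $J=(u,v]\subseteq(0,1]$ of length $2^{-d}$ with $\mu(J)>0$. Its *test effort* is $\max(\Theta\cap[0,u])$, and its *quota* is
$$Q(J):=\Big\lceil\log\frac{2^{d/2}}{\mu(J)}\Big\rceil\ \text{ if }d<D,\qquad Q(J):=\Big\lceil\log\frac{2^{D}}{\mu(J)}\Big\rceil\ \text{ if }d=D .$$
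The root has quota zero, and quotas weakly increase along each branch. The *quota plan* has two stages.

*Stage 1.* Exert effort 1 until a success occurs, at most $\lceil\lambda\rceil$ times. If all attempts fail, exert 0 forever. Otherwise go to Stage 2.

*Stage 2.* Visit the root, which is accepted without a test. A visit to any other node $J$, with parent $J'$, starts with a test: exert the test effort of $J$ until a success occurs, at most $Q(J)-Q(J')$ times. A success ends the visit. Otherwise $J$ is *accepted*. If an accepted node is a cell, exert its upper endpoint forever. If it is not, visit its children, the upper one first, and then end the visit. If the visit to the root ends, exert 0 forever.

Failures collected at coarse nodes count toward the quotas of finer ones. Hence the student pays only once for each piece of evidence.

**Lemma 2** *The loss of the quota plan is at most $C$ in state $\alpha$ and at most $c\lambda+C$ in state $\beta$. It is at most $\ell(\theta)m(\theta)+C$ at every positive $\theta\in\Theta$ with $\mu(I(\theta))>0$.*

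No plan does much better.

**Proposition 1** *Let $R^*:=p_\omega E_\mu[\ell(\theta)m(\theta)]+p_\beta c\lambda$. For every $\mu$ and $\delta$, every nearly optimal plan satisfies $|R-R^*|\le CK_T$.*

The idea is that each period of insufficient effort multiplies the likelihood of a lower requirement by at least $\varepsilon$. A student who truly has a low requirement can be misled into *any* higher cell. Adding up these mistakes over cells produces the entropy term.

### 4.2 Perseverance and procrastination

The argument behind Proposition 1 also penalizes tallies that are too high or too low. This gives our main result.

**Proposition 2** *For every $\mu$ and $\delta$, every nearly optimal plan satisfies*
$$E_\omega|N-m(\theta)|+E|B-\lambda|+X\le CK_T .$$
*In particular, $EB=\lambda+O(K_T)$ and $E_\omega N=\lambda+\mathcal H+O(K_T)$.*

The bound controls realized tallies as well as their means. The less likely the student considered her true requirement, the more often she works too little before accepting it. If $\mu$ is regular, her overwork over an entire lifetime stays bounded.

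If $\mathcal H/\lambda$ converges, its limit is the information dimension of $\mu$ (Rényi, 1959). By Lemma 1,
$$\frac{E_\omega N}{EB}\longrightarrow 1+\dim\mu .$$
Every ratio in $[1,2]$ occurs, since $w\mu_\infty+(1-w)\mu_1$ has dimension $w$.

For the priors of Section 3, each cell of positive mass has mass within a constant factor of $1/\min\{n,T\}$. Hence, uniformly in $1\le n\le\infty$ and $\delta$,
$$\begin{aligned}
E_\omega N&=\log\big(T\min\{n,T\}\big)+O(1),\\
R&=p_\omega(s-c/n)\log\big(T\min\{n,T\}\big)+p_\beta c\lambda+O(1).
\end{aligned}$$

We turn to timing. Let $N^0$ count the periods in $N$ that precede the first success. Let $M$ count the successes up to $\tau$ that use strictly less effort than every earlier success. If $\mu$ is a point mass, an optimal plan has $N^0=N$ and $M\le1$, because effort never changes after a success (Deimen and Wirtz, 2020, Part 1 of the proof of Proposition 1).

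**Proposition 3** *Suppose $\mu$ is not a point mass. Then $\mu\{\theta^-\ge2a\}>0$ for some $a>0$. For every such $a$, every nearly optimal plan satisfies*
$$E_\omega N^0\le\frac{CK_T}{a\,\mu\{\theta^-\ge2a\}} .$$
*Hence $E_\omega N^0/E_\omega N\to0$ as $\delta\to1$. For $\mu_n$, $E_\omega N^0\le C$ uniformly in $2\le n\le\infty$. For $\mu_\infty$, moreover, $E_\omega M\ge\kappa\lambda-C$, where $\kappa>0$ depends only on $\varepsilon$.*

With a single positive requirement, the student knows from the start that zero is the effort she must rule out, so she can test it first. With several, zero effort is a poor test whenever the requirement is high. Intermediate effort is wasted if success is impossible. She therefore postpones almost all testing until she has succeeded.

### 4.3 Welfare and policies

**Control** In the two-level model, a student who is certain of state $\omega$ never procrastinates. With a uniform requirement, even this certainty has only a bounded effect.

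**Proposition 4** *If $\mu=\mu_\infty$ and $p_\omega=1$, every nearly optimal plan satisfies $E|N-2\lambda|\le C$ and $|R-2s\lambda|\le C$. Moreover, the infimum over plans of the worst-case loss over $\theta\in[0,1]\cup\{\infty\}$ is*
$$\frac{2(1-\varepsilon)}{\ln(1/\varepsilon)}\,\ln T+O(1).$$

**Standards** Suppose instead that a teacher announces the requirement that would apply in state $\omega$, without revealing the state. After rescaling effort, the student faces a point mass. For each announced level, her procrastination is $\lambda+O(1)$. Relative to $\mu_\infty$, the announcement asymptotically halves procrastination.

**Cost and confidence** Neither $c$ nor $\boldsymbol p$ enters $\lambda$ or $\mathcal H$. For regular $\mu$, a given change in these parameters moves the expected tallies by an amount that stays bounded as $\delta\to1$.

**Noise** Both $\lambda$ and $\mathcal H$ are proportional to $1/\ln(1/\varepsilon)$. Given two admissible noise levels, a sufficiently patient student both perseveres and procrastinates more under the higher one.

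## 5 Conclusion

For a patient student, uncertainty about how much effort is needed leaves perseverance unchanged to first order and adds an entropy term to procrastination. It also moves almost all procrastination to the time after her first success. Repeated failures by a student who has already shown that she can succeed are therefore consistent with optimal learning, even if she is certain that effort matters. We have not determined the bounded terms in these formulas or the exact optimal plan at a given discount factor.

## A Appendix

We use the following facts. First, for a bounded process $z_t$ independent of $\tau$,
$$E\sum_{t\le\tau}z_t=\sum_t\delta^tEz_t=T\,Ez_\tau . \tag{2}$$
Second, there are fewer than $2T$ cells, so $\mu\{\theta:\mu(I(\theta))<\varepsilon^z/T\}\le2\varepsilon^z$. Integrating over $z\ge0$ gives
$$E_\mu(m-2\lambda)^+\le C. \tag{3}$$
Third, for every $e\in[0,1]$ and $\gamma>0$,
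$$\int_{(0,e]}\frac{\varepsilon^{\gamma T(e-\theta)}}{\mu(I(\theta))}\,\mu(d\theta)\le1+\sum_{k\ge0}\varepsilon^{\gamma k/2}=:\Gamma_\gamma . \tag{4}$$
This holds because each cell contributes at most the supremum of the numerator on it, and cells are longer than $1/(2T)$. Finally, $\lambda(1+\lambda)/T\le C$, and $\log^+z-\eta z$ is bounded above for each $\eta>0$.

**Proof of Lemma 1.** If $0<x<\theta^-$, the interval $(x,\theta)$ contains a point of $\operatorname{supp}\mu$, so $G(x,\theta)>0$. Also, $\mu[x,1]>0$ for $x<1$. For $z\in(0,1]$, the ratio $\langle z\rangle/\lambda$ is at most 1 and tends to 0. Bounded convergence gives $K_T=o(\lambda)$.

With finite support, the arguments of $\langle\cdot\rangle$ are bounded away from zero. With a density between $b$ and $1/b$, we have $G\ge b(\theta-x)^2/2$, $\mu[x,1]\ge b(1-x)$ and $E_\mu\log(1/\theta)<\infty$. The resulting logarithms are integrable. This covers $\mu_\infty$.

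For finite $n$ and $0<x<\theta^-$, let $k=\lfloor n(\theta-x)\rfloor\ge n(\theta^--x)$. Then $G=k(k+1)/(2n^2)\ge(\theta^--x)^2/2$. Moreover, $\mu_n[x,1]\ge1-x$ and $E_{\mu_n}\log(1/\theta)\le\int_0^1\log(1/x)\,dx$. These bounds give $K_T\le C$. □

**Proof of Lemma 2.** In state $\beta$ the loss is at most $c\lceil\lambda\rceil$. For $\theta\le1$, Stage 1 lasts at most $1/s$ periods in expectation. It ends in quitting with probability at most $1/T$, and quitting loses at most $T$. It remains to bound the loss in Stage 2.

*Insufficient effort.* Fix a positive $\theta\in\Theta$ with $\mu(I(\theta))>0$, and let $A_0\supset\dots\supset A_D$ be the nodes containing it. Their test efforts are below $\theta$ and at most $\theta^-$, so they are accepted whenever visited. The search therefore ends at $A_D$ or earlier.

Every other visited node $(u,v]$ has $u\ge\theta$. Its test effort is sufficient because $\theta\in\Theta$. The final effort is sufficient as well. Thus there are at most $Q(A_D)\le m(\theta)+\log2+1$ insufficient periods, and by (1) each loses at most $\ell(\theta)$.

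*Overwork.* For $d<D$, let group $d$ consist of the nodes above $\theta$ that lie in $A_d\setminus A_{d+1}$. Efforts at these nodes exceed $\theta$ by at most $2^{-d}$. A node $J$ of depth $j$ in group $d$ is accepted only if all $Q(J)-Q(A_d)$ trials on the branch from $A_d$ to $J$ fail through bad luck. This has probability at most
$$\varepsilon^{Q(J)-Q(A_d)}\le\frac1\varepsilon\,2^{-(j-d)/2}\,\frac{\mu(J)}{\mu(A_d)} .$$
Summing over $J$ and $j>d$, the expected number of accepted nodes in the group is at most $3/\varepsilon$. The expected number of visits is therefore at most $2+6/\varepsilon\le8/\varepsilon$. Each test lasts at most $1/s$ periods in expectation.

If $J$ is a cell, its larger quota improves the bound to $\varepsilon^{-1}2^{d/2-D}\mu(J)/\mu(A_d)$. So the student settles in group $d$ with probability at most $2^{d/2}/(\varepsilon T)$, and doing so causes discounted overwork of at most $T2^{-d}$. Settling in $A_D$ causes at most $T2^{-D}\le1$. Expected discounted overwork in Stage 2 is thus at most
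$$1+\sum_{d\ge0}\Big(\frac{8\cdot2^{-d}}{\varepsilon s}+\frac{2^{-d/2}}{\varepsilon}\Big)\le C .$$

For $\theta=0$, no effort is insufficient. The overwork calculation applies with all nodes other than the root forming group 0. If the visit to the root ends, there is no further loss. □

By Lemma 2, every nearly optimal plan satisfies $R\le R^*+C\le C(1+\lambda)$. Each insufficient period loses at least $s-c$. Hence (2) gives
$$\Pr\nolimits_\omega(e_\tau<\theta)=E_\omega N/T\le C(1+\lambda)/T . \tag{5}$$

For the lower bounds, let $P$ be the prior law of $\theta$ and define
$$N(x,\theta):=\#\{t\le\tau:x\le e_t<\theta\},\qquad B(x):=\#\{t\le\tau:f_t\ge x\},$$
$$g(x,\theta):=-\log\int_{[x,\theta)}(\theta-y)\,P(dy)\in[0,\infty],\qquad Y:=E_\omega(N-m)^+ .$$

**Lemma 3** *For each $\eta>0$ there is $C_\eta$, depending only on $\eta,\varepsilon,c,\boldsymbol p$, such that for every nearly optimal plan and every $x\in[0,1]$,*
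$$E_\omega\big(m(\theta)-g(x,\theta)-N(x,\theta)\big)^+\le\eta X+C_\eta, \tag{6}$$
$$E\big(\lambda+\log\mu[x,1]-B(x)\big)^+\le\eta Y+C_\eta . \tag{7}$$

**Proof of Lemma 3.**

*Part 1: inequality (6).* Condition on $\tau=t$ and fix a history $h$ of the outcomes in periods $0,\dots,t$. It determines $e_0,\dots,e_t$. Let $P_\theta(h)$ be its probability under requirement $\theta$.

For $x\le y<\theta$, the requirements $y$ and $\theta$ give different outcome probabilities only in periods with $y\le e<\theta$. If $P_\theta(h)>0$, all these periods are failures, and each has probability $\varepsilon$ under $y$. Hence $P_y(h)\ge\varepsilon^{N(x,\theta)}P_\theta(h)$. Multiplying by $\theta-y$ and integrating over $y\in[x,\theta)$, we obtain, for $\theta\le e_t$,
$$\varepsilon^{g(x,\theta)+N(x,\theta)}P_\theta(h)\le\int(e_t-y)^+P_y(h)\,P(dy).$$

The right side does not depend on $\theta$. Multiply by $\varepsilon^{-m(\theta)+\gamma T(e_t-\theta)}$ and integrate over $\theta\le e_t$, using (4) and $\varepsilon^{-m(\theta)}=T/\mu(I(\theta))$. Then sum over $h$ and average over $t$. For
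$$Z:=\varepsilon^{\,g(x,\theta)+N(x,\theta)-m(\theta)+\gamma T(e_\tau-\theta)}\,\mathbf 1\{e_\tau\ge\theta\},$$
this yields, by (2),
$$E_\omega Z\le\Gamma_\gamma\,T\,E(e_\tau-\theta)^+=\Gamma_\gamma X .$$

By the definition of $Z$,
$$\big(m-g-N(x,\theta)\big)^+\le\log^+Z+\gamma T(e_\tau-\theta)^++m\,\mathbf 1\{e_\tau<\theta\}.$$
Choose $\gamma=\eta p_\omega/2$, so that the second term has expectation at most $\eta X/2$. Since $\log^+Z\le\eta Z/(2\Gamma_\gamma)+C_\eta$, the first has expectation at most $\eta X/2+C_\eta$. The third is at most $2\lambda\mathbf 1\{e_\tau<\theta\}+(m-2\lambda)^+$, whose expectation is bounded by (3) and (5).

*Part 2: inequality (7).* Let $\Delta\le\lambda$ be the positive part in (7). It is a function of $\tau$ alone. Given $\tau$ and a requirement in $[x,1]$, all periods up to $\tau$ fail with probability at least $\varepsilon^{B(x)}$. In that case $N\ge\tau+1-B(x)$.

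Consider the event $\mathcal E=\{\Delta>0,\ \tau+1\ge6\lambda\}$. On $\mathcal E$ we have $B(x)<\lambda$, and thus $\tau+1-B(x)-2\lambda\ge(\tau+1)/2$. We also have $\mu[x,1]\,\varepsilon^{B(x)}=\varepsilon^{-\Delta}/T$. Therefore
$$W:=\varepsilon^{-\Delta}\,\frac{\tau+1}{2T}\,\mathbf 1_{\mathcal E}\qquad\text{satisfies}\qquad EW\le E_\omega(N-2\lambda)^+\le Y+C,$$
where the last step uses (3). Moreover,
$$\Delta\le\log^+W+\log^+\frac{2T}{\tau+1}+\lambda\,\mathbf 1\{\tau+1<6\lambda\}.$$
Since $\Pr(\tau+1\le z)\le z/T$, the last two terms have bounded expectation. The bound $\log^+W\le\eta W+C_\eta$ completes the proof. □

**Proof of Propositions 1 and 2.** Let $\rho_\theta$ be the measure with an atom of size $s-c\theta$ at 0 and density $c$ on $(0,\theta^-)$. Its total mass is $\ell(\theta)$. We have $N=N(0,\theta)$, $\sum_{t\le\tau}e_t\mathbf 1\{e_t<\theta\}=\int_0^\theta N(x,\theta)\,dx$, and $B=\int_0^1B(x)\,dx$. So (1) implies
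$$R\ge cX+p_\omega E_\omega\!\int N(x,\theta)\,\rho_\theta(dx)+p_\beta c\,E\!\int_0^1B(x)\,dx .$$
Define the total deviation and the total shortfall by
$$\begin{aligned}
S&:=cX+p_\omega E_\omega\!\int|N(x,\theta)-m|\,\rho_\theta(dx)+p_\beta c\,E\!\int_0^1|B(x)-\lambda|\,dx,\\
U&:=p_\omega E_\omega\!\int(m-N(x,\theta))^+\rho_\theta(dx)+p_\beta c\,E\!\int_0^1(\lambda-B(x))^+dx .
\end{aligned}$$
Both are finite, since all counts are at most $\tau+1$. The identity $z=|z|-2(-z)^+$ gives
$$R-R^*\ge S-2U. \tag{8}$$

To bound $U$, we use the pointwise inequalities
$$\begin{aligned}
(m-N(x,\theta))^+&\le(m-g-N(x,\theta))^++2\min\{g,\lambda\}+(m-2\lambda)^+,\\
(\lambda-B(x))^+&\le(\lambda+\log\mu[x,1]-B(x))^++\langle\mu[x,1]\rangle .
\end{aligned}$$
In addition,
$$g(0,\theta)\le\log\frac1{p_\alpha\theta},\qquad g(x,\theta)=\log\frac1{p_\omega G(x,\theta)}\quad(x>0). \tag{9}$$
The measure $\rho_\theta$ is dominated by a unit atom at 0 plus Lebesgue measure on $(0,\theta^-)$. Lemma 3, (3), (9) and the definition of $K_T$ therefore give
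$$U\le2\eta(X+Y)+C_\eta K_T ,$$
after enlarging $C_\eta$.

The atom of $\rho_\theta$ is at least $s-c$, so $X+Y\le CS$. Choose $\eta$ small enough, depending only on $\varepsilon,c,\boldsymbol p$, that $2U\le S/2+CK_T$. Combining Lemma 2 with (8),
$$C\ge R-R^*\ge S/2-CK_T .$$
This proves Proposition 1 and shows that
$$S\le CK_T. \tag{10}$$
Each of the three terms in Proposition 2 is at most $CS$. □

**Proof of Proposition 3.** Since $\mu$ is not a point mass, there is a positive $z\in\operatorname{supp}\mu$ with $\mu(z,1]>0$. Then $a=z/2$ has the required property. Now fix any such $a$. We split the periods counted by $N^0$ according to whether effort is at least $a$.

*Part 1: effort at least $a$.* Before the first success, $e_t=f_t$. So the number of these periods is at most
$$(B(a)-B(\theta))^+\le(B(a)-\lambda)^++(\lambda-B(\theta))^+ .$$
Since $B(x)$ is nonincreasing, (10) gives
$$E(B(a)-\lambda)^+\le\frac1a\int_0^aE|B(x)-\lambda|\,dx\le CK_T/a .$$
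For each $\theta$, inequalities (7) and (10) give $E(\lambda-B(\theta))^+\le-\log\mu[\theta,1]+CK_T$. The first term has bounded mean under $\mu$, because $\mu\{\theta:\mu[\theta,1]\le z\}\le z$ for all $z\ge0$.

*Part 2: effort below $a$.* Given $\theta$, the expected number of these periods is
$$\varphi(\theta)=\sum_t\delta^t\,\mathbf 1\{f_t<\min\{a,\theta\}\}\,\varepsilon^{\#\{u<t:\,f_u\ge\theta\}} .$$
This is nondecreasing in $\theta$, and $V=\{\theta:\theta^-\ge2a\}$ is an upper set. Hence $E_\mu\varphi\le E_\mu[\varphi\mathbf 1_V]/\mu(V)$.

For $\theta\in V$ and $x\in(a,2a)$, the number of periods with effort below $a$ is at most
$$N(0,\theta)-N(x,\theta)\le|N(0,\theta)-m|+|N(x,\theta)-m| .$$
Averaging over $x\in(a,2a)\subseteq(0,\theta^-)$ gives $E_\mu[\varphi\mathbf 1_V]\le CS/a$. Together with Part 1 and (10), this proves the bound on $E_\omega N^0$. The limit follows from Lemma 1 and Proposition 2. For $\mu_n$ with $n\ge2$, take $a=1/6$, so that $\mu_n(V)\ge1/2$.

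*Part 3: the bound on $M$.* Let $\mu=\mu_\infty$ and $q:=1-\varepsilon^{1/4}$. Define an auxiliary law $\tilde P$ on histories. A period whose effort is strictly below that of every earlier success is a success with probability $q$. Any other period is a success with probability $s$.

If $P_\theta(h)>0$, periods of the second kind have sufficient effort, so they have the same probability under both laws. In a period of the first kind, the ratio of the probabilities under $\tilde P$ and $P_\theta$ is at least $q$ for a success. It is at least 1 for a failure with sufficient effort, and equals $\varepsilon^{1/4}$ for a failure with insufficient effort. Thus $\tilde P(h)\ge q^M\varepsilon^{N/4}P_\theta(h)$.

Apply (4) with $\gamma=1$, sum over $h$ and average over $\tau$. This shows that
$$Z':=\frac{q^M\varepsilon^{N/4+T(e_\tau-\theta)}}{\mu(I(\theta))}\,\mathbf 1\{e_\tau\ge\theta\}$$
has $E_\omega Z'\le\Gamma_1$. Since $\mu(I(\theta))\le1/T$,
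$$\lambda\,\mathbf 1\{e_\tau\ge\theta\}\le M\log(1/q)+N/4+T(e_\tau-\theta)^++\log^+Z' .$$
Take expectations, using (2), (5), $E_\omega N\le2\lambda+C$ and $X\le C$. We obtain $\log(1/q)\,E_\omega M\ge\lambda/2-C$. □

**Proof of Proposition 4.** Lemmas 2 and 3 do not use positivity of $p_\alpha$ or $p_\beta$. In the proof of Propositions 1 and 2, positivity of $p_\beta$ is needed only for the conclusion about $B$. Positivity of $p_\alpha$ is needed only in the first bound of (9). For $p_\omega=1$ and $\mu=\mu_\infty$, that bound is replaced by $g(0,\theta)=\log(2/\theta^2)$, which has bounded mean. The conclusions about $R$ and $N$ therefore hold, with $\ell(\theta)=s$ and $m(\theta)=2\lambda+O(1)$.

It follows that every plan has average loss at least $2s\lambda-C$ under $\mu_\infty$, so its worst-case loss is at least as large. Conversely, by Lemma 2 and $c<s$, the quota plan for $\mu_\infty$ loses at most $2s\lambda+C$ at every $\theta\in[0,1]\cup\{\infty\}$. □
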